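# Local linear frontier estimation: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two main theorems of Martins-Filho and Yao (2007), which provide a uniform expansion and normal limits for a local linear estimator of a production frontier and of its shape. The setting is theirs: a random sample, one input with a Lipschitz density, a twice continuously differentiable frontier, and an efficiency term with constant conditional mean and variance. One deterministic least squares bound serves for both smoothing stages, and one conditional variance controls their interaction. No U-statistic theory is needed. The frontier theorem requires that the largest efficiency approach one at a given rate. It also requires that the frontier be located from observations in a compact set where the input density is bounded away from zero. The original proof uses this last restriction without stating it, and we show that the theorem is false without it.

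*JEL classification:* C14

*Keywords:* Nonparametric frontier; Local linear estimation; Conditional variance; Asymptotic normality

## 1. Introduction

Since Farrell (1957), the efficiency of a production unit has been measured against the best that its technology allows. If $\rho(x)$ is the largest output attainable from input $x$, a unit that produces $y$ has efficiency $y/\rho(x)\in[0,1]$. The statistical problem is to recover $\rho$ from a sample $\{(Y_t,X_t)\}_{t=1}^n$. The best known nonparametric solutions are the envelopment estimators of Charnes et al. (1978) and Deprins et al. (1984), whose limit laws were found by Gijbels et al. (1999) and Park et al. (2000).

Martins-Filho and Yao (2007), henceforth MY, introduced a model in which $\rho$ is proportional to the conditional standard deviation of output. They estimate the shape of $\rho$ by local linear smoothing of squared residuals, and its location by a sample maximum. Their Theorem 1 gives a uniform expansion and a normal limit for the shape estimator. Their Theorem 2 carries the normal limit over to the frontier. Martins-Filho et al. (2013) later studied a local exponential variant.

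The hard step is to show that estimated residuals can replace the true errors. Hall and Carroll (1989) studied the effect of this replacement on rates of convergence, and Ruppert et al. (1997) computed conditional biases and variances for local polynomial smoothers. Fan and Yao (1998) stated the normal limit for the variance estimator with dependent data. MY report an incorrect inequality in that proof and give their own for random samples. They linearize the first stage, split the two terms that involve it into nine pieces, and apply a U-statistic projection lemma proved through the Hoeffding decomposition.

Our proof of the two theorems rests on three observations. First, the uniform rate for the second stage needs only the largest first-stage error, so the same deterministic bound can be used twice. Second, the remainder in the uniform expansion can be read off the first normal equation. Third, only one term in the normal limit needs more than these bounds. If the first-stage weights are left in their exact form, this term is, given the inputs, a negligible diagonal plus a sum of orthogonal variables. The argument covers both theorems, with the restriction on the sample maximum explained in Section 3.2. For the normal limits it weakens the bandwidth condition $nh_n^3/\ln n\to\infty$ to $nh_n/(\ln n)^2\to\infty$.

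The individual tools are not new. Our four-term decomposition is that of Fan and Yao (1998) and MY. Taking moments of smoothed squared residuals with the design held fixed is the method of Hall and Carroll (1989) and Ruppert et al. (1997). The bound on local polynomial weights through a smallest eigenvalue is as in Tsybakov (2009, Section 1.6). The covering argument in Lemma 1 is standard and also appears in MY. Our contribution is an arrangement of these tools that removes the first-stage linearization, the nine pieces and the U-statistics. Beyond elementary facts, we quote only Bernstein's inequality and Lindeberg's central limit theorem.

Section 2 sets out the model and the estimator. Section 3 states the assumptions, two lemmas and the two theorems. Section 4 concludes, and the Appendix contains the proofs.

## 2. The frontier model and its estimator

As in the theorems of MY, there is a single input $X_t\in\Theta=(0,\infty)$. Output is
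$$
Y_t=\sigma(X_t)\frac{R_t}{\sigma_R},\tag{1}
$$
where the unobserved efficiency $R_t\in[0,1]$ satisfies $E(R_t|X_t)=\mu_R$ and $V(R_t|X_t)=\sigma_R^2>0$. The frontier is $\rho=\sigma/\sigma_R$. Put
$$
m=\frac{\mu_R}{\sigma_R}\,\sigma,\qquad \varepsilon_t=\frac{R_t-\mu_R}{\sigma_R},\qquad u_t=\sigma(X_t)\varepsilon_t,\qquad \xi_t=u_t^2-\sigma^2(X_t).
$$
Then $Y_t=m(X_t)+u_t$ and $E(u_t|X_t)=E(\xi_t|X_t)=0$. We write $\mu_4(x)=E(\varepsilon_t^4|X_t=x)$.

Given a kernel $K$ and a bandwidth $h$, the *local linear fit* at $x$ of responses $V_1,\dots,V_n$ is the minimizer $(\hat\alpha,\hat\beta)$ of
$$
\sum_{t=1}^n\big(V_t-\alpha-\beta(X_t-x)\big)^2K\Big(\frac{X_t-x}{h}\Big).
$$
The estimator has three stages.

1. $\hat m(x;h)$ is the intercept $\hat\alpha$ for the responses $Y_t$.
2. $\hat\sigma^2(x;h)$ is the intercept for the responses $e_t=(Y_t-\hat m(X_t;h))^2$, and $\hat\sigma(x;h)$ is its square root.
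3. With a second bandwidth $g_n$, the compact set $G$ of Assumption A1 below, and $T_n=\{t\le n:X_t\in G\}$,
$$
s_R(g_n)=\Big(\max_{t\in T_n}\frac{Y_t}{\hat\sigma(X_t;g_n)}\Big)^{-1},\qquad \hat\rho(x;h_n,g_n)=\frac{\hat\sigma(x;h_n)}{s_R(g_n)}.\tag{2}
$$

When all inputs lie in $G$, (2) is exactly the estimator printed in MY. Under the conditions of our theorems, these quantities are well defined on $G$ with probability tending to one. Their values otherwise are irrelevant.

## 3. Asymptotic behavior of the estimators

### 3.1. Uniform expansion and asymptotic normality

**Assumption A1.** The pairs $(X_t,R_t)$ are independent and identically distributed. The input $X_t$ has a density $g_X$ that is bounded away from zero on a compact set $G\subset\Theta$.

**Assumption A2.** Model (1) holds with the stated conditions on $R_t$. The function $\sigma$ lies between two positive constants, and $\sigma^2$ is twice continuously differentiable on $\Theta$.

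**Assumption A3.** $K$ is a symmetric Lipschitz density on the real line with bounded support. We write $\sigma_K^2=\int v^2K(v)\,dv$.

**Assumption A4.** There is an interval $J$ with $G\subset J\subset\Theta$ such that $g_X$ is Lipschitz on $J$ and zero outside $J$.

Assumptions A1–A4 of MY imply these, with $J=\Theta$. We admit other intervals in order to cover inputs with compact support as well.

Replacing $K(v)$ by $aK(av)$ and multiplying the bandwidths by $a$ changes neither the estimators nor their limit laws. We therefore take $K$ to vanish outside $[-1,1]$. Write $h=h_n$ and assume
$$
h\to0,\qquad nh/(\ln n)^2\to\infty.\tag{3}
$$
Define
$$
\lambda_n=\Big(\frac{\ln n}{nh}\Big)^{1/2},\qquad a_n=h^2+\lambda_n,\qquad G_n=\{x\in J:\operatorname{dist}(x,G)\le h\},
$$
and, for a point $x$,
$$
v_t=\frac{X_t-x}{h},\qquad k_t(x)=\frac{K(v_t)}{nh},\qquad z_t(x)=(1,v_t)',\qquad S_n(x)=\sum_{t=1}^nk_tz_tz_t'.
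$$
The argument $x$ is dropped when it is clear. Derivatives are written $f^{(1)},f^{(2)}$, and those of $\sigma^2$ are written $\sigma^{2(1)},\sigma^{2(2)}$. The letters $c,C$ denote positive constants that do not depend on $n$, $x$ or the sample, and may change from line to line.

The first lemma contains all the uniform probability estimates that we use.

**Lemma 1.** *Assume A1–A4 and (3). With probability tending to one, the following hold for all $x\in G_n$:*

(a) *the eigenvalues of $S_n(x)$ lie in $[c,C]$;*

(b) *$\|S_n(x)-g_X(x)\operatorname{diag}(1,\sigma_K^2)\|\le C(h+\lambda_n)$, provided that $[x-h,x+h]\subset J$;*

(c) *$\|\sum_tk_tz_tu_t\|+\|\sum_tk_tz_t\xi_t\|\le C\lambda_n$.*

The second lemma is deterministic. Its perturbations $\eta_t$ may therefore depend on the whole sample, as they do in the second stage.

**Lemma 2.** *Assume A1–A4 and (3). Let $n$ be large, and let $x\in G_n$ be a point at which Lemma 1(a) holds. Let $f$ be $m$ or $\sigma^2$, and let $(\hat\alpha,\hat\beta)$ be the local linear fit at $x$ of $V_t=f(X_t)+\eta_t$, for arbitrary numbers $\eta_t$. Then $d=\big(\hat\alpha-f(x),\,h(\hat\beta-f^{(1)}(x))\big)'$ satisfies*
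$$
S_n(x)\,d=\sum_tk_tz_t\big(V_t-f(x)-f^{(1)}(x)(X_t-x)\big),\tag{4}
$$
$$
d=S_n(x)^{-1}\sum_tk_tz_t\eta_t+q,\qquad\|q\|\le Ch^2,\tag{5}
$$
*where $q$ does not depend on the $\eta_t$.*

As in MY, put $r_t^*=e_t-\sigma^2(x)-\sigma^{2(1)}(x)(X_t-x)$.

**Theorem 1.** *Assume A1–A4 and (3).*

(a) *Both $\hat\sigma^2(x;h)-\sigma^2(x)$ and $\hat\sigma(x;h)-\sigma(x)$ are $O_p(a_n)$ uniformly in $G$. Uniformly over the $x\in G$ with $[x-h,x+h]\subset J$,*
$$
\hat\sigma^2(x;h)-\sigma^2(x)-\frac{1}{nh\,g_X(x)}\sum_{t=1}^nK\Big(\frac{X_t-x}{h}\Big)r_t^*=O_p\big((h+\lambda_n)a_n\big).\tag{6}
$$

(b) *Let $x\in G$ be an interior point of $J$ at which $\mu_4$ is continuous. If $nh^5=O(1)$, then*
$$
\sqrt{nh}\,\big(\hat\sigma(x;h)-\sigma(x)-B_{1n}\big)\xrightarrow{d}N\Big(0,\frac{\sigma^2(x)}{4g_X(x)}(\mu_4(x)-1)\int K^2(v)\,dv\Big),
$$
*where $B_{1n}=h^2\sigma_K^2\sigma^{2(2)}(x)/(4\sigma(x))$.*

This contains Theorem 1 of MY. Their conditions $h\to0$ and $nh^3/\ln n\to\infty$ imply both (3) and $\lambda_n=o(h)$. The right side of (6) is then $O_p(h^3)+O_p((h\ln n/n)^{1/2})$, which is their bound. When $J=\Theta$, every $x\in G$ is interior, and (6) holds uniformly on all of $G$. The extra $o_p(h^2)$ in their bias term has no effect, since $nh^5=O(1)$.

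**Theorem 2.** *Assume A1–A4. Let $L_n$ be a nonstochastic sequence with $0<L_n\to0$, and suppose that*

(i) *$\sup_{x\in G}|\hat\sigma(x;g_n)-\sigma(x)|=O_p(L_n)$;*

(ii) *$1-\max_{t\in T_n}R_t=O_p(L_n)$.*

*Then the following hold.*

(a) *$s_R(g_n)-\sigma_R=O_p(L_n)$.*

(b) *If $x$ and $h$ satisfy the conditions of Theorem 1(b), including (3), and $nh^5\to0$, then*
$$
\sqrt{nh}\,\Big(\frac{\hat\sigma(x;h)}{s_R(g_n)}-\frac{\sigma(x)}{\sigma_R}-B_{2n}\Big)\xrightarrow{d}N\Big(0,\frac{\sigma^2(x)}{4\sigma_R^2g_X(x)}(\mu_4(x)-1)\int K^2(v)\,dv\Big),
$$
*where $B_{2n}=\hat\sigma(x;h)\big(s_R(g_n)^{-1}-\sigma_R^{-1}\big)=O_p(L_n)$.*

*If $g_n\to0$ and $ng_n^5/\ln n\to\infty$, then (i) holds automatically with $L_n=g_n^2$. In that case $B_{2n}=O_p(g_n^2)$ whenever (ii) holds with $L_n=g_n^2$.*

The last case is Theorem 2(b) of MY, who take $L_n=g_n^2$ in the discussion preceding their theorem and in its proof. Their further condition $nhg_n^4=O(1)$ is not needed. If $nhL_n^2\to0$, the term $B_{2n}$ can be dropped.

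### 3.2. The range of the maximum

MY write the maxima in (2) and (ii) over all $t\le n$. Their proof bounds the terms of the first maximum by a supremum over $G$, so it uses $X_t\in G$. Without that restriction the printed statement is false.

**Example.** Let $X_t$ be standard exponential, and let $R_t$ be uniform on $[0,1]$ and independent of $X_t$. Take $\sigma\equiv1$, $G=[1,2]$, the Epanechnikov kernel and $g_n=n^{-1/6}$. Assumptions A1–A4 of MY hold. With $L_n=g_n^2$, condition (i) holds by Theorem 1(a), and $1-\max_{t\le n}R_t=O_p(1/n)=O_p(L_n)$.

Let $X_\tau$ be the largest input. Its distance from the second largest is standard exponential, and so exceeds $g_n$ with probability $e^{-g_n}\to1$. On that event only observation $\tau$ has positive weight at $x=X_\tau$, and the intercept of any local linear fit there equals its response. Hence $e_\tau=0$ and $\hat\sigma(X_\tau;g_n)=0$, while $Y_\tau>0$. The unrestricted maximum is infinite, and the resulting $s_R(g_n)$ does not converge to $\sigma_R$.

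Nor can one simply add $P(X_t\in G)=1$ to the assumptions of MY. A density that is Lipschitz on $\Theta$ and positive at $\max G$ puts mass to the right of $G$.

Theorem 2 covers both natural corrections. With $J=\Theta$, it keeps the assumptions of MY on the model and restricts the maxima to inputs in $G$. With $J=G$ a compact interval, it keeps their estimator and their condition (ii) exactly as printed, and asks that $g_X$ be Lipschitz on its support. The uniform inputs in their simulations are of the second kind.

## 4. Conclusion

The limit theory of the MY estimator follows from one concentration bound, the normal equations, and one conditional variance calculation. The shape theorem holds as originally stated, and its normal limit holds for a wider range of bandwidths. The frontier theorem holds once the sample maximum is confined to the set on which the shape is uniformly estimated. We have not addressed the refined bias formula that MY state after their theorems, or their bandwidth selection rule.

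## Appendix

Throughout, $n$ is large and all $X_t$ lie in $J$, as they do almost surely. Three facts follow directly from A1–A4.

- The variables $u_t$ and $\xi_t$ are bounded.
- The points within $2h$ of $G$ lie in a fixed compact subset of $\Theta$, on which $g_X$, $m^{(2)}$ and $\sigma^{2(2)}$ are bounded.
- At those of these points that belong to $J$, we have $g_X\ge c$.

**Proof of Lemma 1.** Each entry of $S_n(x)$, and of the two vectors in (c), has the form
$$
F(x)=\frac1{nh}\sum_t\phi(v_t)f_t,\qquad\phi(v)=v^jK(v),\quad j\in\{0,1,2\},\quad f_t\in\{1,u_t,\xi_t\}.
$$
Bernstein's inequality (Boucheron et al., 2013, Section 2.8) states that independent centered variables with $|W_t|\le M$ and $EW_t^2\le V$ satisfy
$$
P\Big(\Big|\sum_{t=1}^nW_t\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2nV+2My/3}\Big).
$$
For $x\in G_n$, the variables $\phi(v_t)f_t$ are bounded and have variance at most $CP(|X_t-x|\le h)\le Ch$. Take $y=Anh\lambda_n$ with $A$ a large constant. Since $\lambda_n\to0$, for large $n$ we get
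$$
P\big(|F(x)-EF(x)|>A\lambda_n\big)\le2\exp\Big(-\frac{A^2\ln n}{C(1+A\lambda_n)}\Big)\le2n^{-4}.
$$
Apply this at $O(n^3)$ points of $G_n$ that come within $n^{-3}$ of every point of $G_n$. Both $F$ and $EF$ have Lipschitz constant at most $Ch^{-2}\le Cn^2$, so passing to the nearest such point costs at most $C/n\le C\lambda_n$. Thus $\sup_{G_n}|F-EF|\le C\lambda_n$ with probability $1-O(1/n)$.

It remains to examine the means. They vanish when $f_t$ is $u_t$ or $\xi_t$, which proves (c). The matrix
$$
ES_n(x)=\int K(v)\,(1,v)'(1,v)\,g_X(x+hv)\,dv
$$
is bounded. If $[x-h,x+h]\subset J$, it is within $Ch$ of $g_X(x)\operatorname{diag}(1,\sigma_K^2)$, which proves (b).

For every $x\in G_n$, at least one of $[x-h,x]$ and $[x,x+h]$ lies in $J$. Hence $ES_n(x)$ dominates $c\int K(v)(1,v)'(1,v)\,dv$, with the integral taken over $[-1,0]$ or over $[0,1]$. Both of these matrices are positive definite, because $K$ is a density with mass $1/2$ on each interval. This proves (a). □

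**Proof of Lemma 2.** The fit is unique because $S_n(x)$ is positive definite. Its $t$th residual is
$$
V_t-f(x)-f^{(1)}(x)(X_t-x)-z_t'd,
$$
so (4) is the system of normal equations. This gives (5) with
$$
q=S_n(x)^{-1}\sum_tk_tz_t\big(f(X_t)-f(x)-f^{(1)}(x)(X_t-x)\big).
$$
When $k_t\ne0$, the Taylor remainder is at most $Ch^2$ in absolute value, and $\|z_t\|\le\sqrt2$. Also $\sum_tk_t\le C$, since this sum is a diagonal entry of $S_n(x)$. Hence $\|q\|\le Ch^2$. □

**Proof of Theorem 1.** (a) Work on the event of Lemma 1. Fix $x\in G$ and put $\delta_t=\hat m(X_t;h)-m(X_t)$. If $k_t(x)\ne0$, then $X_t\in G_n$. Applying (5) at the point $X_t$ with $f=m$ and $\eta_s=u_s$, and using Lemma 1(c), we obtain
$$
|\delta_t|\le Ca_n\quad\text{whenever }k_t(x)\ne0.\tag{7}
$$
The second-stage responses are
$$
e_t=(u_t-\delta_t)^2=\sigma^2(X_t)+\xi_t+\delta_t^2-2u_t\delta_t.\tag{8}
$$
By (7), the last two terms are at most $Ca_n$ in absolute value when $k_t(x)\ne0$. Now apply (5) at $x$ with $f=\sigma^2$ and $\eta_t=\xi_t+\delta_t^2-2u_t\delta_t$. Together with Lemma 1(c), it gives $\|d\|\le Ca_n$.

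The first coordinate of $d$ is $d_1=\hat\sigma^2(x;h)-\sigma^2(x)$. In particular $\hat\sigma^2>0$ and $|\hat\sigma-\sigma|\le|d_1|/\sigma\le Ca_n$, which proves the uniform rates.

Let $(s_0,s_1)$ be the first row of $S_n(x)$. The first equation in (4) reads $s_0d_1+s_1d_2=\sum_tk_tr_t^*$, that is,
$$
g_X(x)\,d_1-\sum_tk_tr_t^*=(g_X(x)-s_0)\,d_1-s_1d_2.
$$
If $[x-h,x+h]\subset J$, Lemma 1(b) bounds the right side by $C(h+\lambda_n)a_n$. Dividing by $g_X(x)\ge c$ proves (6).

(b) By (3) and $nh^5=O(1)$,
$$
\sqrt{nh}\,(h+\lambda_n)a_n=(h+\lambda_n)\big(\sqrt{nh^5}+\sqrt{\ln n}\big)\to0.\tag{9}
$$
Substituting (8) into (6) therefore gives
$$
g_X(x)\big(\hat\sigma^2(x;h)-\sigma^2(x)\big)=I_1+I_2+I_3-2I_4+o_p\big((nh)^{-1/2}\big),
$$
where
$$
I_1=\sum_tk_t\big(\sigma^2(X_t)-\sigma^2(x)-\sigma^{2(1)}(x)(X_t-x)\big),
$$
$$
I_2=\sum_tk_t\xi_t,\qquad I_3=\sum_tk_t\delta_t^2,\qquad I_4=\sum_tk_tu_t\delta_t.
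$$

$I_1$: By Taylor's theorem, the continuity of $\sigma^{2(2)}$ and Lemma 1(b),
$$
I_1=\tfrac12h^2\big(\sigma^{2(2)}(x)+o(1)\big)\sum_tk_tv_t^2=\tfrac12h^2\sigma^{2(2)}(x)\,g_X(x)\,\sigma_K^2+o_p(h^2).
$$

$I_2$: The variable $\sqrt{nh}\,I_2$ is a sum of $n$ independent, identically distributed, centered terms, each bounded by $C(nh)^{-1/2}\to0$. Its variance is
$$
\int K^2(v)\,\big[\sigma^4(\mu_4-1)g_X\big](x+hv)\,dv\;\to\;\omega:=\sigma^4(x)(\mu_4(x)-1)g_X(x)\int K^2(v)\,dv.
$$
The bound on the terms implies Lindeberg's condition, so $\sqrt{nh}\,I_2\xrightarrow{d}N(0,\omega)$ (Billingsley, 1995, Theorem 27.2). If $\omega=0$, this follows from Chebyshev's inequality instead.

$I_3$: By (7), $I_3=O_p(a_n^2)$. Since $a_n\le h+\lambda_n$, (9) shows that $I_3=o_p((nh)^{-1/2})$.

$I_4$: The event in Lemma 1(a) depends only on $X_1,\dots,X_n$. Condition on inputs in this event. For $t$ with $k_t(x)\ne0$, the first coordinate of (5) at the point $X_t$ gives
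$$
\delta_t=q_t+\sum_sw_{ts}u_s,\qquad|q_t|\le Ch^2,\qquad|w_{ts}|\le Ck_s(X_t),
$$
where $q_t$ and $w_{ts}=k_s(X_t)\,(1,0)S_n(X_t)^{-1}z_s(X_t)$ depend only on the inputs. For the other $t$, put $q_t=w_{ts}=0$. Then
$$
I_4=\sum_tk_tw_{tt}u_t^2+\Big[\sum_tk_tq_tu_t+\sum_{s<t}(k_tw_{ts}+k_sw_{st})u_su_t\Big].
$$
At any $y\in G_n$ we have $k_s(y)\le C/(nh)$ and $\sum_sk_s(y)\le C$, and hence $\sum_sk_s(y)^2\le C/(nh)$. In particular, the first sum is at most $C/(nh)$ in absolute value.

Given the inputs, the $u_t$ are independent, centered and bounded. The variables $u_t$ and $u_su_t$, $s<t$, are therefore mutually orthogonal. So the bracket has conditional second moment at most
$$
C\sum_tk_t^2\Big(q_t^2+\sum_sw_{ts}^2\Big)\le\frac C{nh}\Big(h^4+\frac1{nh}\Big)=o\Big(\frac1{nh}\Big).
$$
The conditioning event has probability tending to one, so Chebyshev's inequality gives $I_4=o_p((nh)^{-1/2})$.

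Collecting the four terms and using $\sqrt{nh}\,h^2=O(1)$, we obtain
$$
\sqrt{nh}\,\big(\hat\sigma^2(x;h)-\sigma^2(x)-2\sigma(x)B_{1n}\big)\xrightarrow{d}N\big(0,\omega/g_X^2(x)\big).
$$
Divide by $\hat\sigma(x;h)+\sigma(x)$, which tends to $2\sigma(x)$ in probability. Since $\sqrt{nh}\,B_{1n}=O(1)$, the result follows from Slutsky's theorem. □

**Proof of Theorem 2.** (a) By (1) and (2),
$$
\frac{\sigma_R}{s_R(g_n)}=\max_{t\in T_n}R_t\,\frac{\sigma(X_t)}{\hat\sigma(X_t;g_n)}.
$$
Since $0\le R_t\le1$ and $\sigma\ge c$, condition (i) gives
$$
\Big|\frac{\sigma_R}{s_R(g_n)}-\max_{t\in T_n}R_t\Big|\le\sup_{x\in G}\Big|\frac{\sigma(x)}{\hat\sigma(x;g_n)}-1\Big|=O_p(L_n).
$$
By (ii), $\sigma_R/s_R(g_n)=1+O_p(L_n)$. This proves (a), and also that $s_R(g_n)^{-1}-\sigma_R^{-1}=O_p(L_n)$.

(b) Since $\hat\sigma(x;h)=O_p(1)$, we have $B_{2n}=O_p(L_n)$. By the definition of $B_{2n}$,
$$
\frac{\hat\sigma(x;h)}{s_R(g_n)}-\frac{\sigma(x)}{\sigma_R}-B_{2n}=\frac{\hat\sigma(x;h)-\sigma(x)}{\sigma_R}.
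$$
Theorem 1(b) now gives the limit, because $nh^5\to0$ implies $\sqrt{nh}\,B_{1n}\to0$.

Finally, suppose that $g_n\to0$ and $ng_n^5/\ln n\to\infty$. Then $g_n$ satisfies (3), and $(\ln n/(ng_n))^{1/2}=o(g_n^2)$. Theorem 1(a) with bandwidth $g_n$ gives (i) with $L_n=g_n^2$. □

**Remark (several inputs).** MY note that their results extend to $D>1$ inputs. For $J=\Theta=(0,\infty)^D$, the proofs above apply with the following substitutions.

- Replace $nh$, $nh^5$ and $ng_n^5$ by $nh^D$, $nh^{D+4}$ and $ng_n^{D+4}$.
- Take $z_t=(1,v_t')'$, and replace $\sigma_K^2$ by $\Sigma_K=\int vv'K(v)\,dv$ and $\sigma_K^2\sigma^{2(2)}$ by $\operatorname{tr}(\Sigma_K\nabla^2\sigma^2)$.
- In Lemma 1, the variance bound is $Ch^D$ and the Lipschitz constant is $Ch^{-D-1}\le Cn^2$. Use $O(n^{3D})$ points, and choose $A$ so that the tail bound is $2n^{-3D-1}$. Part (a) then follows from part (b), since every window lies in $\Theta$.
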